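# A Short Convergence Proof for Event-Triggered Distributed Gradient-Projection ADMM in Linear-Quadratic Optimal Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the event-triggered distributed gradient-projection alternating direction method of multipliers (ADMM) that Jia, Bai, Shi, and Shi use in model predictive control (MPC) of multiagent systems. We give a short proof of their convergence theorem. The problem has a positive definite quadratic cost and convex constraints. If it is feasible and meets a relative-interior condition, the triggering thresholds are summable, and the step sizes obey a local bound, then the primal iterates converge to its solution. A shift of the dual variable turns each iteration into an error-free step followed by a summable displacement. Convergence then follows from one energy inequality and the convergence of a monotone real sequence. The argument also admits nonmonotone thresholds, semidefinite proximal matrices, and a step-size bound independent of the dynamics and the horizon. Under the same hypotheses, it gives $O(1/t)$ bounds for the averaged iterates that imply the earlier ones.

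## I. Introduction

Optimal consensus asks a multiagent system to reach agreement while minimizing a performance index. In an MPC formulation, each agent optimizes its inputs together with a local copy of the consensus reference, and the copies must coincide. Bai et al. solved problems of this type by a hybrid gradient-projection ADMM [2] and by a projected primal-dual method [3]. General convergence results for ADMM with exact updates and a cost that couples two blocks appear in [4], [5].

Such solvers can save transmissions if an agent broadcasts only after its variable has moved by a prescribed threshold. Summable thresholds were used for ADMM in [6], for linearized ADMM in [7], and for a linearized augmented Lagrangian method in [8]. These works have one decision block per agent. Jia, Bai, Shi, and Shi [1] treated the MPC setting, where communication errors also reach the control block through the cost. Their main convergence result [1, Theorem 1] shows that both blocks converge to the optimum under the conditions recalled in Section III.

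The only earlier proof of that theorem known to us is the one in [1], whose error estimates parallel those of [8]. It carries two products of communication errors and iterates through a telescoping sum, and bounds the iterates by a recursion lemma of Schmidt, Le Roux, and Bach [9]. It then returns to the sum to show that the increments vanish, extracts cluster points, and identifies them through the optimality conditions.

This raises two questions: *whether the communication errors can be kept out of the energy inequality*, and *whether convergence can be read off without passing to subsequences*. We answer both affirmatively, with the following contributions.

1. We shift the dual variable by the current communication error. The primal updates then take their error-free form, and triggering is handled by a single triangle inequality.
2. We obtain a short proof of [1, Theorem 1] at full strength, with the same feasibility and relative-interior hypotheses and weaker parameter conditions (Theorem 1). Beyond elementary convexity, it quotes only the textbook normal-cone rule that supplies a Lagrange multiplier.
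3. From the same inequality we derive $O(1/t)$ bounds (Theorem 2), which imply [1, Theorem 2] with its stated constants (Corollary 1).

Several ingredients are classical. Comparing an inexact step with an exact one through unsquared distances is the method of Rockafellar [10], developed in [11]–[13]. The block-weighted energy follows He and Yuan [14], and running sums serve as dual variables in [15] and [3]. The three-point inequality (11) is standard, and [1] takes it from [16]. Our contribution is the shift, together with the direct argument that it permits for this algorithm. The closed-loop results of [1] concern exact MPC solutions and are not treated here.

**Notation:** Vectors are stacked by $\operatorname{col}\{\cdot\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For symmetric $P\succeq0$, we write $\langle x,y\rangle_P=x^TPy$ and $\|x\|_P=\langle x,x\rangle_P^{1/2}$. The latter is a seminorm, so it obeys the triangle inequality. The extreme eigenvalues of $P$ are $\underline\lambda(P)$ and $\overline\lambda(P)$. A closed convex set $C$ has relative interior $\operatorname{ri}(C)$, Euclidean projection $\mathcal P_C$, and normal cone $\mathrm N_C(x)=\{g:\langle g,y-x\rangle\le0\ \ \forall y\in C\}$ at $x\in C$.

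## II. Preliminaries and Problem Formulation

### A. Network and Prediction Model

There are $N$ agents on an undirected, unweighted graph. Agent $i$ has neighbor set $\mathcal N_i$, and the Laplacian $\mathcal L=(l_{ij})$ has diagonal entries $l_{ii}=|\mathcal N_i|$.

**Assumption 1.** The graph is connected and does not vary with time.

Over a horizon $\mathcal T$, agent $i$ chooses inputs $\mathbf v_i=\operatorname{col}\{v_i(0),\dots,v_i(\mathcal T-1)\}$ and references $\mathbf z_i=\operatorname{col}\{z_i(0),\dots,z_i(\mathcal T)\}$. From a given $\hat x_i(0)\in\mathbb R^n$, its predicted state follows $\hat x_i(\ell+1)=\hat A_i\hat x_i(\ell)+\hat B_iv_i(\ell)$. Its cost is

$$
J_i(\mathbf v_i,\mathbf z_i)=\sum_{\ell=0}^{\mathcal T-1}\Big(\|\hat x_i(\ell)-z_i(\ell)\|_{Q_i}^2+\|v_i(\ell)\|_{R_i}^2\Big)+\|\hat x_i(\mathcal T)-z_i(\mathcal T)\|_{Q_{i\mathcal T}}^2, \tag{1}
$$

where $Q_i,R_i,Q_{i\mathcal T}\succ0$.

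### B. Optimal Consensus Problem

The tightened and terminal constraints of [1] take the form $\mathbf v_i\in\bar{\mathbb V}_i$ and $\mathbf z_i\in\bar{\mathbb Z}_i$. These sets are compact and convex, which is all that we use about their construction.

Let $V$ and $Z$ stack the $\mathbf v_i$ and the $\mathbf z_i$. Put $W=\operatorname{col}\{V,Z\}$, $\bar{\mathbb V}=\prod_i\bar{\mathbb V}_i$, $\bar{\mathbb Z}=\prod_i\bar{\mathbb Z}_i$, and $\tilde{\mathcal L}=\mathcal L\otimes I_{n(\mathcal T+1)}$.

**Problem 1** ([1, Problem 2]).

$$
\min_W\ J(W)=\sum_{i=1}^NJ_i(\mathbf v_i,\mathbf z_i)\qquad\text{s.t.}\quad W\in\bar{\mathbb V}\times\bar{\mathbb Z},\quad\tilde{\mathcal L}Z=\mathbf 0 .
$$

Given a solution $W^\star=\operatorname{col}\{V^\star,Z^\star\}$, a *multiplier* is a vector $\Lambda^\star$ satisfying the usual optimality condition

$$
\langle\nabla J(W^\star),W-W^\star\rangle+\langle\Lambda^\star,\tilde{\mathcal L}Z\rangle\ge0\qquad\forall\,W\in\bar{\mathbb V}\times\bar{\mathbb Z}. \tag{2}
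$$

## III. The Event-Triggered Distributed Algorithm

### A. Algorithm Description

Agent $i$ stores a dual variable $Y_i^q$ and its most recent broadcast $\hat{\mathbf z}_i^q$. The parameters are a penalty $\rho>0$, symmetric matrices $P_{vi}$, step sizes $p_{zi}$, and thresholds $\sigma_i^q$. As in the analysis of [1], the iteration runs without a stopping test.

**Algorithm 1** (ET-DGP-ADMM [1]). Choose any $\mathbf v_i^0,\mathbf z_i^0$, and set $\hat{\mathbf z}_i^0=\mathbf z_i^0$ and $Y_i^0=\mathbf 0$. For $q=0,1,\dots$, compute

$$
\mathbf v_i^{q+1}=\arg\min_{\mathbf v_i\in\bar{\mathbb V}_i}\Big\{J_i(\mathbf v_i,\mathbf z_i^q)+\tfrac12\|\mathbf v_i-\mathbf v_i^q\|_{P_{vi}}^2\Big\}, \tag{3a}
$$

$$
\mathbf z_i^{q+1}=\mathcal P_{\bar{\mathbb Z}_i}\Big\{\mathbf z_i^q-p_{zi}\Big[\nabla_{\mathbf z_i}J_i(\mathbf v_i^{q+1},\mathbf z_i^q)+Y_i^q+\rho\sum_{j\in\mathcal N_i}(\hat{\mathbf z}_i^q-\hat{\mathbf z}_j^q)\Big]\Big\}, \tag{3b}
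$$

$$
\hat{\mathbf z}_i^{q+1}=\begin{cases}\mathbf z_i^{q+1},&\text{if }\|\mathbf z_i^{q+1}-\hat{\mathbf z}_i^q\|\ge\sigma_i^{q+1},\\ \hat{\mathbf z}_i^q,&\text{otherwise,}\end{cases} \tag{3c}
$$

$$
Y_i^{q+1}=Y_i^q+\rho\sum_{j\in\mathcal N_i}(\hat{\mathbf z}_i^{q+1}-\hat{\mathbf z}_j^{q+1}). \tag{3d}
$$

**Assumption 2.** All $\sigma_i^q\ge0$, and the numbers $\sigma^q=\max_i\sigma_i^q$ have a finite sum.

Stacked iterates are written $V^q,Z^q,\hat Z^q,Y^q$, and $W^q=\operatorname{col}\{V^q,Z^q\}$. We also set

$$
K=\rho\tilde{\mathcal L},\quad P_V=\operatorname{diag}\{P_{vi}\},\quad P_Z=\operatorname{diag}\{p_{zi}\}\otimes I_{n(\mathcal T+1)},\quad\Omega_Z=P_Z^{-1}-K .
$$

### B. Convergence Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, let Problem 1 be feasible, and let $\operatorname{ri}(\bar{\mathbb Z})\cap\ker\tilde{\mathcal L}\ne\emptyset$. Suppose that every agent $i$ satisfies

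$$
P_{vi}\succeq0,\qquad0<p_{zi}\le\frac1{L_{zi}+2\rho l_{ii}},\qquad\text{where }L_{zi}=2\max\{\overline\lambda(Q_i),\overline\lambda(Q_{i\mathcal T})\}. \tag{4}
$$

Then the iterates $(V^q,Z^q)$ of Algorithm 1 converge to the unique solution of Problem 1.

*Proof:* See Appendix A.

**Remark 1.** Theorem 1 contains [1, Theorem 1]. That result additionally requires nonincreasing thresholds, $P_{vi}\succ0$, and $p_{zi}<1/(L_{hi}+2\rho l_{ii})$, where $L_{hi}$ is a Lipschitz constant of the full gradient $\nabla J_i$. Since $L_{zi}$ is the norm of the $\mathbf z_i$-block of the Hessian of $J_i$, we have $L_{zi}\le L_{hi}$, and (4) follows. When all thresholds are zero, Algorithm 1 is a two-block proximal ADMM, and the range (4) is already covered by [5, Theorem 1].

**Remark 2.** The two proofs compare as follows.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Measuring the dual error | Inverse of a regularized Laplacian on the disagreement subspace | Running sum in the Laplacian seminorm |
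| Controlling communication errors | Two cross terms, Cauchy–Schwarz, and [9, Lemma 1] | One triangle inequality |
| Identifying the limit | Vanishing increments, cluster points, optimality conditions, uniqueness | Two real sequences with the same limit |

The last saving uses the positive definiteness of the Hessian, which is automatic for (1). The proof in [1] uses this property only at the end, for uniqueness.

The same energy inequality also controls the averages $\bar W_t=\operatorname{col}\{\bar V_t,\bar Z_t\}=\frac1t\sum_{q=1}^tW^q$.

**Theorem 2.** Under the hypotheses of Theorem 1, take any multiplier $\Lambda^\star$. Put $\kappa=(\|\tilde{\mathcal L}\|/\rho)^{1/2}$ and

$$
C_t=\Big(\|V^0-V^\star\|_{P_V}^2+\|Z^0-Z^\star\|_{\Omega_Z}^2+\tfrac1\rho\|\Lambda^\star\|_{\tilde{\mathcal L}}^2\Big)^{1/2}+4\sqrt{N\|K\|}\sum_{k=1}^{t-1}\sigma^k .
$$

Then, for all $t\ge1$,

$$
\|\tilde{\mathcal L}\bar Z_t\|\le\frac{2\kappa C_t}t,\qquad-\frac{2\kappa C_t\|\Lambda^\star\|}t\le J(\bar W_t)-J(W^\star)\le\frac{C_t^2}{2t}.
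$$

The sequence $C_t$ is bounded, so both errors are $O(1/t)$.

*Proof:* See Appendix B.

To compare with [1], recall its constants:

$$
M=K+\tfrac1N\mathbf 1\mathbf 1^T\otimes I_{n(\mathcal T+1)},\qquad c=\|\tilde{\mathcal L}\|\,\|M^{-1}\|^{1/2},
$$

$$
\lambda_a=\max\{1,2\|K\|\},\qquad\lambda_b=\min\{\underline\lambda(P_V),\underline\lambda(\Omega_Z),1/\overline\lambda(M)\},
$$

$$
\Gamma_t=\|V^0-V^\star\|_{P_V}+\|Z^0-Z^\star\|_{\Omega_Z}+c\gamma+2\lambda_a\sqrt{3N/\lambda_b}\,\sum_{k=0}^{t-1}\sigma^k .
$$

**Corollary 1** ([1, Theorem 2]). In the setting of Theorem 2, let $P_V\succ0$ and $\gamma>\|\Lambda^\star\|$. Then

$$
\|\tilde{\mathcal L}\bar Z_t\|\le\frac{\Gamma_t^2}{2t(\gamma-\|\Lambda^\star\|)},\qquad-\frac{\|\Lambda^\star\|\,\Gamma_t^2}{2t(\gamma-\|\Lambda^\star\|)}\le J(\bar W_t)-J(W^\star)\le\frac{\Gamma_t^2}{2t}.
$$

*Proof:* See Appendix C.

## IV. Conclusion

After a shift of the dual variable, event-triggered communication acts on the algorithm of [1] only as a displacement between error-free steps. With summable thresholds and the other hypotheses of Theorem 1, the energy therefore converges. Its decrease over an error-free step tends to zero, and this decrease bounds the primal error. The same inequality yields the averaged convergence rate.

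## Appendix A – Proof of Theorem 1

We quote one result [17, Corollary 23.8.1]: if convex sets $C,D$ in a Euclidean space satisfy $\operatorname{ri}(C)\cap\operatorname{ri}(D)\ne\emptyset$, then $\mathrm N_{C\cap D}(x)=\mathrm N_C(x)+\mathrm N_D(x)$ for every $x\in C\cap D$.

**Lemma 1.** Under the hypotheses of Theorem 1, $J$ has a constant Hessian $H\succ0$, and Problem 1 has a unique solution $W^\star$ and a multiplier. For every multiplier $\Lambda^\star$ and all $W\in\bar{\mathbb V}\times\bar{\mathbb Z}$,

$$
\Phi(W)\triangleq J(W)-J(W^\star)+\langle\Lambda^\star,\tilde{\mathcal L}Z\rangle\ \ge\ \tfrac12\|W-W^\star\|_H^2 . \tag{5}
$$

*Proof:* The predicted states are affine in $V$, so $J$ is quadratic, and $\frac12W^THW$ is the cost with zero initial states. That cost is nonnegative. If it vanishes, then $V=\mathbf 0$, so all states vanish, and so $Z=\mathbf 0$. Thus $H\succ0$, and $J$ has exactly one minimizer on the nonempty compact convex feasible set.

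The constraints do not couple $V$ and $Z$. Optimality and the quoted rule therefore give

$$
-\nabla_VJ(W^\star)\in\mathrm N_{\bar{\mathbb V}}(V^\star),\qquad-\nabla_ZJ(W^\star)\in\mathrm N_{\bar{\mathbb Z}\cap\ker\tilde{\mathcal L}}(Z^\star)=\mathrm N_{\bar{\mathbb Z}}(Z^\star)+\operatorname{range}\tilde{\mathcal L}.
$$

Writing the component in $\operatorname{range}\tilde{\mathcal L}$ as $\tilde{\mathcal L}\Lambda^\star$ and using $\tilde{\mathcal L}Z^\star=\mathbf 0$ yields (2). Inserting (2) into the exact Taylor expansion of $J$ at $W^\star$ yields (5). ∎

*Proof of Theorem 1:* Let $H_Z$ be the $Z$-block of $H$. It is block diagonal, with blocks $2Q_i$ and $2Q_{i\mathcal T}$. Summing $(x_i-x_j)^2\le2x_i^2+2x_j^2$ over the edges gives $\mathcal L\preceq2\operatorname{diag}\{l_{ii}\}$. Hence (4) implies

$$
\Omega_Z\succeq H_Z\succ0,\qquad G\triangleq\operatorname{diag}\{P_V,\Omega_Z,K\}\succeq0 . \tag{6}
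$$

*Step 1: Shift the dual variable.* Let $e^q=\hat Z^q-Z^q$. Then $e^0=\mathbf 0$, and $\|e^q\|\le\sqrt N\sigma^q$ by (3c). Put $\tilde V^q=V^q-V^\star$, $\tilde Z^q=Z^q-Z^\star$, $S^\star=\Lambda^\star/\rho$, and

$$
s^q=\sum_{k=1}^q(\hat Z^k-Z^\star)+e^q-S^\star . \tag{7}
$$

By (3d), $Y^q=K\sum_{k=1}^q\hat Z^k$. Since $KZ^\star=\mathbf 0$, we obtain

$$
Y^q+K\hat Z^q=K(S^\star+s^q+\tilde Z^q),\qquad s^{q+1}=s^q+\tilde Z^{q+1}+(2e^{q+1}-e^q). \tag{8}
$$

Define the state and its error-free successor by

$$
\xi^q=\operatorname{col}\{\tilde V^q,\tilde Z^q,s^q\},\qquad\eta^{q+1}=\operatorname{col}\{\tilde V^{q+1},\tilde Z^{q+1},s^q+\tilde Z^{q+1}\},
$$

and let $a_q=\|\xi^q\|_G$ and $b_q=\|\eta^q\|_G$. For $q\ge1$, the second identity in (8) and the triangle inequality give

$$
|a_q-b_q|\le\epsilon_q\triangleq\|2e^q-e^{q-1}\|_K . \tag{9}
$$

Assumption 2 gives $\sum_q\epsilon_q<\infty$.

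*Step 2: Estimate the error-free step.* Let $U=\operatorname{col}\{V^{q+1},Z^q\}$. Test the optimality conditions of (3a) and (3b) at $\mathbf v_i^\star$ and $\mathbf z_i^\star$, divide the latter by $p_{zi}$, and sum over $i$. With the first identity in (8), this gives

$$
\begin{aligned}
\langle\tilde V^{q+1},\nabla_VJ(U)\rangle&\le\langle\tilde V^{q+1},V^q-V^{q+1}\rangle_{P_V},\\
\langle\tilde Z^{q+1},\nabla_ZJ(U)+KS^\star\rangle&\le\langle\tilde Z^{q+1},Z^q-Z^{q+1}\rangle_{P_Z^{-1}}-\langle s^q+\tilde Z^q,\tilde Z^{q+1}\rangle_K\\
&=\langle\tilde Z^{q+1},Z^q-Z^{q+1}\rangle_{\Omega_Z}-\langle s^q+\tilde Z^{q+1},\tilde Z^{q+1}\rangle_K .
\end{aligned}
$$

The sum of these two inequalities is

$$
\langle\nabla J(U),W^{q+1}-W^\star\rangle+\langle\Lambda^\star,\tilde{\mathcal L}Z^{q+1}\rangle\le\langle\eta^{q+1},\xi^q-\eta^{q+1}\rangle_G . \tag{10}
$$

Expand $J(W^{q+1})$ exactly at $U$, and bound $J(W^\star)$ below by the tangent plane at $U$. Subtraction gives

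$$
J(W^{q+1})-J(W^\star)\le\langle\nabla J(U),W^{q+1}-W^\star\rangle+\tfrac12\|Z^{q+1}-Z^q\|_{H_Z}^2 . \tag{11}
$$

By (6), the last term is at most $\frac12\|\xi^q-\eta^{q+1}\|_G^2$. Combining (5), (10), and (11), we find

$$
\begin{aligned}
\|W^{q+1}-W^\star\|_H^2\le2\Phi(W^{q+1})&\le2\langle\eta^{q+1},\xi^q-\eta^{q+1}\rangle_G+\|\xi^q-\eta^{q+1}\|_G^2\\
&=a_q^2-b_{q+1}^2 .
\end{aligned} \tag{12}
$$

*Step 3: Pass to the limit.* By (12), $b_{q+1}\le a_q$, so (9) gives $a_{q+1}\le a_q+\epsilon_{q+1}$. The nonnegative sequence $a_q+\sum_{k>q}\epsilon_k$ is therefore nonincreasing. Since the tail sums vanish, $a_q$ converges, and by (9), $b_q$ has the same limit. Hence the right side of (12) tends to zero. As $H\succ0$, we conclude that $W^q\to W^\star$. ∎

## Appendix B – Proof of Theorem 2

We keep the notation of Appendix A. The first term of $C_t$ equals $a_0$, because $s^0=-S^\star$.

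Let $r_q=a_0+\sum_{k=1}^q\epsilon_k$. For $q\ge1$, Step 3 gives $b_q\le a_{q-1}\le r_{q-1}$, so by (9),

$$
a_q^2-b_q^2\le2b_q\epsilon_q+\epsilon_q^2\le r_q^2-r_{q-1}^2 .
$$

Sum (12) over $0\le q<t$ and use the convexity of $\Phi$. With $u=s^{t-1}+\tilde Z^t$ denoting the last block of $\eta^t$, we get

$$
0\le2t\,\Phi(\bar W_t)\le r_{t-1}^2-b_t^2\le r_{t-1}^2-\|u\|_K^2 . \tag{13}
$$

Definition (7) gives

$$
t(\bar Z_t-Z^\star)=u+S^\star-d,\qquad d\triangleq e^{t-1}+\sum_{k=1}^{t-1}e^k . \tag{14}
$$

Put $E=\sum_{k=1}^{t-1}\|e^k\|_K$. Since $e^0=\mathbf 0$, we have $r_{t-1}\le a_0+3E-\|e^{t-1}\|_K$. Also $\|d\|_K\le E+\|e^{t-1}\|_K$, and therefore

$$
r_{t-1}+\|d\|_K\le a_0+4E\le C_t . \tag{15}
$$

*Consensus error.* By (13), $\|u\|_K\le r_{t-1}$. Moreover, $\|S^\star\|_K\le a_0\le C_t$. Thus (14) and (15) give $t\|\bar Z_t\|_K\le2C_t$. The stated bound follows from $\tilde{\mathcal L}^2\preceq\kappa^2K$.

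*Objective error.* The lower bound follows from $\Phi(\bar W_t)\ge0$, the Cauchy–Schwarz inequality, and the consensus bound. For the upper bound, (14) gives

$$
-2t\langle\Lambda^\star,\tilde{\mathcal L}\bar Z_t\rangle=\|u\|_K^2+\|d\|_K^2-\|u+S^\star\|_K^2-\|d-S^\star\|_K^2\le\|u\|_K^2+\|d\|_K^2 .
$$

Adding this to (13) and using (15), we obtain

$$
2t\big(J(\bar W_t)-J(W^\star)\big)\le r_{t-1}^2+\|d\|_K^2\le C_t^2 .\qquad∎
$$

## Appendix C – Proof of Corollary 1

The matrix $M$ is positive definite by Assumption 1. Its eigenvalues are $1$ and the nonzero eigenvalues of $K$. Hence $\lambda_b\le1$. For $N\ge2$ we also get $\|M^{-1}\|\ge1/\|K\|$, so $c\ge\kappa$. For $N=1$, both $c$ and $\kappa$ are zero.

Since $\lambda_a^2\ge2\|K\|$,

$$
2\lambda_a\sqrt{3N/\lambda_b}\ge\sqrt{24N\|K\|}\ge4\sqrt{N\|K\|}.
$$

Together with $\rho^{-1/2}\|\Lambda^\star\|_{\tilde{\mathcal L}}\le\kappa\|\Lambda^\star\|$, this shows that $\Gamma_t\ge C_t+\kappa(\gamma-\|\Lambda^\star\|)$. Consequently,

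$$
\Gamma_t^2\ge C_t^2\qquad\text{and}\qquad\Gamma_t^2\ge4\kappa C_t(\gamma-\|\Lambda^\star\|).
$$

Substitution into Theorem 2 gives all three bounds. ∎
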